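# Strategy-proof choice of alternatives from rankings of criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group that must select an alternative can ask its members to rank the criteria that the alternatives satisfy or fail. We determine when such rankings can be elicited truthfully. Voters rank finitely many binary criteria strictly and compare alternatives lexicographically. The outcome may be a lottery, and strategy-proofness is understood in the sense of stochastic dominance. For every table of alternatives and criteria and every number of voters, we characterize all unanimous and strategy-proof rules. The undominated alternatives factor as a Cartesian product. Each irreducible factor with at least three elements must be decided by a random dictator, and the two-element factors by a monotone binary voting scheme. In particular, if there are at least three undominated alternatives and they do not factor, only random dictatorships remain. This is the case in the running example of Suzuki, Moretti and Aleandri (2025), where the alternatives are voting rules.

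## 1. Introduction

### 1.1. Overview of this research

Nurmi [12] proposed that a society choose its voting rule by ranking the properties that voting rules may have. His first method aggregates these rankings and then examines the criteria lexicographically. Suzuki, Moretti and Aleandri [18] extended the problem to arbitrary alternatives and criteria, and axiomatized an opinion aggregator that induces this method. Their analysis takes the reported opinions as given.

This study asks which methods give voters a reason to report their opinions sincerely. The theorems of Gibbard [8, 9] and Satterthwaite [16] do not answer this question. There may be exponentially more alternatives than criteria, and rankings of criteria then induce only a tiny fraction of the orders on alternatives. Moreover, the induced domain changes with the table that records which alternative satisfies which criterion. One might therefore hope that some tables admit sincere compromise.

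We allow lotteries, assume that each voter compares alternatives lexicographically, and impose two axioms:

- *Unanimity* (UN): if all voters submit the same ranking, its best alternative is selected.
- *Strategy-Proofness* (SP): the outcome of a sincere report stochastically dominates that of any other report.

The answer depends on one feature of the table. Join two criteria when they belong to a minimal set of criteria that no alternative satisfies. When the alternatives are voting rules, these sets are the minimal impossibility theorems. The connected components of this graph give the finest product decomposition of the undominated alternatives.

Our main result (Theorem 1) states that, on every table, UN and SP hold exactly for the rules of the following form. A fixed lottery appoints a dictator for each component with at least three outcomes. Given these appointments, the components with two outcomes are decided by a monotone binary voting scheme. Thus voting on criteria escapes random dictatorship only by splitting the decision into logically independent parts, or by reducing it to two options.

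### 1.2. Related literature

When each alternative satisfies a single criterion of its own and there are at least three alternatives, Theorem 1 is the random dictatorship theorem [9].

Deterministic rules on product sets were characterized by Barberà, Sonnenschein and Zhou [2] and by Le Breton and Sen [11]. The form of our conclusion goes back to Barberà, Massó and Neme [1]. For deterministic choice from a constrained family of sets under additive preferences, they decompose the range into sections that are governed by committees or by dictators. Özyurt and Sanver [13] obtain dictatorship for committees of fixed size under restricted preferences over sets.

For random rules, Chatterji, Roy and Sen [3] characterize generalized random dictatorships on full product domains with lexicographically separable preferences. Roy, Sadhukhan and Sen [15] treat unconstrained binary issues, and our binary schemes are essentially their rules. Chatterji and Zeng [5, 6] study further multidimensional domains and the possible correlations between components.

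The closest result under constraints is that of Roy and Sadhukhan [14], who prove a random dictatorship theorem for restricted committee formation with separable preferences. There, as in [1], a voter may like or dislike each object, and preferences are not confined to lexicographic ones. Here every criterion is desirable, only lexicographic preferences are available, and the table is arbitrary. It may contain dominated alternatives that could serve as compromises. Corollary 3 returns to the committee setting.

Chatterji, Sen and Zeng [4] show that a domain on which deterministic rules must be dictatorial can admit random rules other than random dictatorships. The random problem therefore needs its own argument. Farace [7] extends Gibbard's theorems to domains that contain shortest paths of adjacent swaps of alternatives. Our domains need not contain such paths, since swapping two criteria can reverse many pairs of alternatives at once. A geometric analogue of our result, which we do not use, is the theorem of Higashitani, Padrol and Sanyal [10] that every 0/1-polytope is a product of Minkowski indecomposable ones.

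We borrow four techniques: adjacent swaps [9], induction by merging voters [17], a cyclic triple of preferences for passing from two voters to many [4], and moving a whole component to the front of a ranking [3, 11]. The main new step is the two-voter analysis of an arbitrary connected table. All proofs are self-contained.

Section 2 presents the model, and Section 3 the axioms. Section 4 treats tables with one component. Section 5 proves the characterization. Section 6 applies it to Nurmi's method and to committees, and Section 7 concludes.

## 2. Model

Let $C$ be a finite set of criteria and $N=\{1,\dots,n\}$ the set of voters. We identify an alternative with the set of criteria it satisfies. A *table* is thus a nonempty family $X\subseteq 2^C$. Its inclusion-maximal members, the *undominated* alternatives, form the set $X^*$. We write $A+c$ and $A-c$ for adding and removing one criterion.

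A set $A\subseteq C$ is *feasible* if it is contained in some alternative. A criterion $c$ is *live* if $\{c\}$ is feasible. A *circuit* is a minimal infeasible set. Let $H$ be the graph on $C$ in which two criteria are adjacent if some circuit contains both. Its connected components are the *components* of the table, and the table is *connected* if it has only one.

For a union $\Gamma$ of components, let $X_\Gamma=\{z\cap\Gamma:z\in X\}$. A set is feasible if and only if its intersection with each component is feasible. Hence $X^*$ is the Cartesian product of the families $X_\Gamma^*$ over the components $\Gamma$. Conversely, if $X^*$ is a product across a partition of $C$, then no circuit meets two parts. The components therefore give the finest such decomposition.

A component $\Gamma$ is *trivial*, *binary* or *large* according as $|X^*_\Gamma|$ is $1$, $2$ or at least $3$. In a nontrivial component, every criterion is live and belongs to a circuit.

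**Example 1.** The table in [18, Example 1] has criteria $a,\dots,f$ and the following alternatives.

| Copeland, Kemeny | Dodgson | Maximin | Plurality | Borda | Approval |
|---|---|---|---|---|---|
| $abcde$ | $ace$ | $acde$ | $cdef$ | $bdef$ | $df$ |

Here $X^*=\{abcde,\,cdef,\,bdef\}$, and the circuits are $\{a,f\}$ and $\{b,c,f\}$. The component $\{a,b,c,f\}$ is large, while $\{d\}$ and $\{e\}$ are trivial.

Let $\mathcal L(C)$ be the set of linear orders on $C$, called *rankings*. A ranking $\sigma$ induces a linear order on $X$: we have $x\succ_\sigma y$ if the first criterion on which $x$ and $y$ differ belongs to $x$. The best alternative, $\operatorname{top}(\sigma)\in X^*$, is found greedily. One scans $\sigma$, *accepts* a criterion if the accepted set remains feasible, and *rejects* it otherwise.

The notation $(A,c,B,\dots)$ stands for a ranking that lists the elements of $A$, then $c$, then those of $B$, and then the rest. Criteria already listed are skipped. For example, $(c,\tau)$ is the ranking $\tau$ with $c$ moved to the front.

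**Definition 1 (rules).** A *rule* is a map $\varphi:\mathcal L(C)^n\to\Delta(X)$, where $\Delta(X)$ is the set of lotteries on $X$. It is *tops-only* if it depends only on the voters' tops. It is a *random dictatorship* if it draws a voter from a fixed distribution and selects that voter's top.

Let $\Gamma_1,\dots,\Gamma_k$ be the large components, let $\Gamma_0$ be the union of the others, and put $Y=X^*_{\Gamma_0}$.

**Definition 2 (binary scheme).** A *binary scheme* is a map $\xi:Y^n\to\Delta(Y)$ with the following properties.

(i) At $(y,\dots,y)$ it selects $y$ with certainty.

(ii) Suppose that one voter changes her entry in one binary component from $u'$ to $u$. For every outcome $w$ of the other components, the total probability of $u\cup w$ and $u'\cup w$ is unchanged, and the probability of $u\cup w$ does not decrease.

Separate majority votes with fixed tie-breaking are an example.

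**Definition 3 (componentwise rule).** A *componentwise rule* is given by a distribution $\gamma$ on $N^k$ and a binary scheme $\xi_d$ for each $d\in N^k$. When the tops are $x_1,\dots,x_n$, it draws $d$ from $\gamma$, draws $w$ from $\xi_d(x_1\cap\Gamma_0,\dots,x_n\cap\Gamma_0)$, and selects
$$w\cup(x_{d_1}\cap\Gamma_1)\cup\dots\cup(x_{d_k}\cap\Gamma_k).$$

## 3. Axioms for criteria-based rules

A set $U\subseteq X$ is an *upper set* for $\sigma$ if $z\in U$ and $z'\succ_\sigma z$ imply $z'\in U$. A lottery $\mu$ *dominates* $\mu'$ for $\sigma$, written $\mu\succeq_\sigma\mu'$, if $\mu(U)\ge\mu'(U)$ for every such $U$. This relation is transitive and antisymmetric.

**Axiom 1 (Unanimity, UN).** For every $\sigma$, the lottery $\varphi(\sigma,\dots,\sigma)$ selects $\operatorname{top}(\sigma)$ with certainty.

**Axiom 2 (Strategy-Proofness, SP).** For every profile, voter $i$ and ranking $\sigma_i'$,
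$$\varphi(\sigma_i,\sigma_{-i})\succeq_{\sigma_i}\varphi(\sigma_i',\sigma_{-i}).$$

We call a rule *admissible* if it satisfies both axioms. Under SP, a voter's report maximizes the probability of each of its upper sets. In particular, a set that is upper for two reports has the same probability under both.

We write $\mu[c]$ for the probability that the outcome $z$ contains $c$, and use $\mu[c\wedge d]$ and $\mu[c\vee d]$ similarly. The *$B$-law* of $\mu$ is the distribution of $z\cap B$. A *$B$-cell* is a set of all alternatives with a given value of $z\cap B$.

If $\sigma$ begins with $B$, the $B$-cells are intervals of $\succ_\sigma$. Hence, if $\mu\succeq_\sigma\mu'$ and the two lotteries have the same $B$-law, then $\mu$ dominates $\mu'$ within each $B$-cell.

**Lemma 1 (changes in one ranking).**

(i) Let $\sigma$ begin with $B$, let $\mu\succeq_\sigma\mu'$, and suppose that $\mu[b]=\mu'[b]$ for all $b\in B$. Then the $B$-laws agree, and the next criterion of $\sigma$ is at least as likely under $\mu$ as under $\mu'$. If $B=C$, then $\mu=\mu'$.

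In (ii) and (iii), $\mu$ and $\mu'$ are the outcomes of a rule satisfying SP when one voter reports $\sigma$ and $\sigma'$, the other reports being fixed.

(ii) If $\sigma$ and $\sigma'$ begin with $B$ in the same order, the $B$-laws agree.

(iii) If $\sigma=(B,c,d,R)$ and $\sigma'=(B,d,c,R)$ differ by one swap, then $\mu$ and $\mu'$ agree on each alternative containing both or neither of $c,d$. Moreover,
$$\mu[c]+\mu[d]=\mu'[c]+\mu'[d],\qquad \mu[c]\ge\mu'[c],$$
and $\mu[c]=\mu'[c]$ implies $\mu=\mu'$.

**Proof of Lemma 1.** (i) Suppose that the joint laws of the first $j$ criteria agree. Within each of their cells, the next criterion is at least as likely under $\mu$. If its total probabilities agree, equality holds in each cell. Induction on $j$ gives the claim.

(ii) An upper set for $\sigma$ that is a union of $B$-cells is also upper for $\sigma'$.

(iii) An alternative containing both or neither of $c,d$ is beaten by the same alternatives under $\sigma$ and $\sigma'$. Its probability is therefore unchanged, and the identity follows. The inequality follows from (i) and (ii). If it is an equality, then (i) shows that the $(B+c+d)$-laws agree. The two rankings order each of these cells identically, so $\mu$ and $\mu'$ dominate each other in every cell. ∎

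**Lemma 2 (merging voters).** Let $\varphi$ be admissible.

(i) If all members of a coalition report $\sigma$, the outcome dominates for $\sigma$ that of any other joint report by the coalition. Consequently, merging a coalition into one voter yields an admissible rule.

(ii) If the rule obtained by merging $i$ and $j$ is tops-only, then $\varphi$ agrees with it whenever $i$ and $j$ have the same top.

**Proof of Lemma 2.** For (i), change the reports to $\sigma$ one at a time. For (ii), suppress the other reports. SP gives
$$\varphi(\sigma,\sigma)\succeq_\sigma\varphi(\sigma',\sigma)\succeq_\sigma\varphi(\sigma',\sigma').$$
The two ends coincide when $\sigma$ and $\sigma'$ have the same top. ∎

## 4. Rules on connected tables

For two voters, we first show that a voter can obtain any criterion missing from the other's top with one and the same probability. We then show that she obtains these criteria together, rather than through separate coin tosses. We begin with a combinatorial observation.

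**Lemma 3 (three configurations).** A connected table with $|X^*|\ge3$ contains one of the following:

(a) a circuit with at least three elements;

(b) three criteria, any two of which form a circuit;

(c) criteria $a,b,c,d$ such that $\{a,b\},\{b,c\},\{c,d\}$ are circuits and $\{a,c\},\{a,d\},\{b,d\}$ are feasible.

**Proof of Lemma 3.** If (a) and (b) fail, then $H$ has no triangle and the feasible sets are its independent sets. We need an induced path on four vertices. If $H$ is not bipartite, a shortest odd cycle contains one. If $H$ is bipartite, it is not complete bipartite, because $|X^*|\ge3$. A shortest path between nonadjacent vertices on opposite sides then contains one. ∎

### 4.1. The power of one voter against another

In Sections 4.1 and 4.2, $\varphi$ is an admissible rule for two voters, who report $\sigma$ and $\tau$. Every statement has a counterpart with the voters exchanged. Since either voter can copy the other, every $z$ with positive probability under $\varphi(\sigma,\tau)$ satisfies
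$$z\succeq_\sigma\operatorname{top}(\tau)\quad\text{and}\quad z\succeq_\tau\operatorname{top}(\sigma).\tag{1}$$

For $y=\operatorname{top}(\tau)$ and $A\subseteq C\setminus y$, define the *power* of voter 1 by
$$r_y(A)=\max_\sigma\ \varphi(\sigma,\tau)\big(\{z:z\cap A\neq\emptyset\}\big).$$
Every ranking that begins with $A$ attains the maximum. For $\sigma=(A,y,\dots)$, (1) shows that each outcome meets $A$ or equals $y$. Thus $r_y(A)=1-\varphi(\sigma,\tau)(y)$, which by SP is the same for all $\tau$ with top $y$. So $r_y$ is well defined. Let $s_y$ be the corresponding power of voter 2, and abbreviate $r_y(\{c\})$ to $r_y(c)$.

For a feasible set $F$, the *contraction by $F$* is the table $\{z\setminus F:F\subseteq z\in X\}$ on $C\setminus F$. If both voters list $F$ first, in a fixed order, every outcome contains $F$ by (1). This defines an admissible rule on the contraction.

**Lemma 4 (local relations).** Let $x,y,y'\in X^*$.

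(i) If $F\subseteq y$, $c\notin y$ and $F+c$ is feasible, contraction by $F$ preserves $r_y(c)$.

(ii) If $c\ne e$ belong to a circuit $Q$, with $Q-c\subseteq y$ and $Q-e\subseteq x$, then $r_y(c)+s_x(e)=1$.

(iii) If $\{b,c\}$ is a circuit, $b\in y$ and $c\notin y'$, then $r_y(c)\le r_{y'}(c)$.

(iv) If $\{b,c\}$ is a circuit disjoint from $y$, then $r_y(\{b,c\})$ equals $r_y(b)$ or $r_y(c)$. If, in addition, some $a\in y$ has $\{a,c\}$ feasible and $\{a,b\}$ infeasible, then $r_y(b)\le r_y(c)$.

**Proof of Lemma 4.** (i) Let $\tau=(F,y,\dots)$. By (1), both $(F,c,\dots)$ and $(c,F,\dots)$ produce only outcomes containing $F$. The set $\{z:F+c\subseteq z\}$ is upper for both reports.

(ii) By (i), we may contract $Q\setminus\{c,e\}$. At $\sigma=(c,e,x,\dots)$ and $\tau=(e,c,y,\dots)$, every outcome contains $c$ or $e$ by (1), and none contains both.

(iii) By (ii), $r_y(c)$ is the same for all $y\ni b$. We may therefore take $y=\operatorname{top}(\tau)$ with $\tau=(b,y',\dots)$. No member of $U=\{z:z\succeq_\tau y'\}$ contains $c$. Let $\sigma=(c,\tau)$ and $\operatorname{top}(\tau')=y'$. By (1), each outcome at $(\sigma,\tau')$ contains $c$ or lies in $U$. Hence
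$$1-r_{y'}(c)=\varphi(\sigma,\tau')(U)\le\varphi(\sigma,\tau)(U)\le1-r_y(c).$$

(iv) Take $\tau$ with top $y$, and let $x$ be the $\tau$-best alternative meeting $\{b,c\}$. Say $c\in x$. Then $(c,b,\tau)$ has top $x$, and by (1) it produces no outcome containing $b$. Thus $r_y(b)\le r_y(\{b,c\})=r_y(c)$. Under the additional hypothesis, starting $\tau$ with $a$ ensures that $c\in x$. ∎

We say that $\varphi$ *has weight $\alpha$* if $r_y(c)=\alpha$ and $s_y(c)=1-\alpha$ for all $y\in X^*$ and all live $c\notin y$. By Lemma 4(i), contractions inherit the weight.

**Lemma 5 (constant power).**

(i) On any table and for any live $c$, the pair $(r_y(c),s_y(c))$ is the same for all $y\in X^*$ with $c\notin y$.

(ii) If the table is connected and $|X^*|\ge3$, then $\varphi$ has a weight.

**Proof of Lemma 5.** (i) We use induction on $|C|$. Each $y\in X^*$ omitting $c$ contains $Q-c$ for some circuit $Q\ni c$ with $|Q|\ge2$. By Lemma 4(ii), the pair depends only on $Q$ and $c$. Write it as $(r(Q,c),s(Q,c))$, so that
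$$r(Q,c)+s(Q,e)=1\qquad(c,e\in Q,\ c\ne e).\tag{2}$$
If $|Q|\ge3$, (2) shows that the pair equals $(\alpha_Q,1-\alpha_Q)$ at every element of $Q$, for some number $\alpha_Q$.

We must prove that two circuits $Q,Q'$ containing $c$ give the same pair at $c$. First observe:

$(*)$ *They do so if $(Q'-c)+a$ is feasible for some $a\in Q-c$.*

Indeed, we can then choose $y\supseteq Q-c$ and $y'\supseteq Q'-c$ that both contain $a$. If $\{a,c\}$ is feasible, contract $a$ and use induction. Otherwise, apply Lemma 4(ii) to the circuit $\{a,c\}$. Note that $(*)$ covers any two circuits with two common elements.

*Case 1: $|Q|=|Q'|=2$.* Apply Lemma 4(iii) in both directions, for both voters.

*Case 2: $|Q|\ge3$ and $Q'=\{b,c\}$.* Take $a\in Q-c$ and $y\supseteq Q-c$. By $(*)$ we may assume that $\{a,b\}$ is a circuit. Equation (2), Case 1 and Lemma 4(iv) give
$$1-s(Q',c)=r(Q',b)=r(\{a,b\},b)=r_y(b)\le r_y(c)=\alpha_Q.$$
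Exchanging the voters gives $r(Q',c)\ge\alpha_Q$. Lemma 4(iii) supplies the two reverse inequalities.

*Case 3: $|Q|,|Q'|\ge3$.* Suppose that some intersecting circuits of these sizes have $\alpha_Q\ne\alpha_{Q'}$, and choose them with $|Q\cup Q'|$ minimal. By $(*)$, they share only one element $c$. Take $a\in Q-c$ and $b\in Q'-c$. By $(*)$ again, $(Q'-c)+a$ contains a circuit $Q_a$, and necessarily $a\in Q_a$.

If $|Q_a|=2$, Case 2 at both of its elements and (2) give $\alpha_Q=\alpha_{Q'}$. Hence $|Q_a|\ge3$. Then $Q_a$ shares two elements with $Q'$, so $\alpha_{Q_a}=\alpha_{Q'}$. Minimality, applied to $Q$ and $Q_a$, forces $Q_a=(Q'-c)+a$. In the same way, $Q_b=(Q-c)+b$ is a circuit with $\alpha_{Q_b}=\alpha_Q$. But $Q_a$ and $Q_b$ share $a$ and $b$, which contradicts $(*)$.

(ii) Write the pair from (i) as $(r(c),s(c))$. We have $r(c)+s(e)=1$ whenever $c$ and $e$ are adjacent in $H$. By connectedness, it suffices to find one $c$ with $r(c)+s(c)=1$.

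In cases (a) and (b) of Lemma 3, $H$ has a triangle $c,e,f$, and $r(c)=1-s(e)=r(f)=1-s(c)$. In case (c), take $y\supseteq\{a,d\}$. Applying Lemma 4(iv) with $a$ and with $d$ gives $r(c)=r(b)=1-s(c)$. ∎

### 4.2. Correlation between criteria

**Lemma 6 (feasible initial segments).** Let $\varphi$ have weight $\alpha$ on any table, let $\sigma$ begin with a feasible set $A$, and let $y=\operatorname{top}(\tau)$. Under $\varphi(\sigma,\tau)$, each criterion in $A\cap y$ has probability $1$, and each criterion in $A\setminus y$ has probability $\alpha$. Consequently, reordering $A$ does not change $\varphi(\sigma,\tau)$.

**Proof of Lemma 6.** The last assertion follows from the first by Lemma 1(iii). We prove the first by induction on $|C|$, and then on $|A|$. The stated values are upper bounds, and they are attained when $|A|=1$.

Let $|A|\ge2$. By induction, only the last criterion of $A$ can fall short of its value. Call the shortfall $\delta$. It does not depend on what follows $A$ in $\sigma$. Nor does it depend on the order of $A$: swapping the last two elements preserves the sum of their probabilities, and an earlier swap changes nothing.

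The shortfall is also unchanged if some $c\in A$ moves up in $\tau$ without changing $\operatorname{top}(\tau)$. To see this, put $c$ first in $\sigma$. Its probability is constant during the move, so the lottery is constant by Lemma 1(iii).

Suppose first that some $c\in A$ belongs to $y$. Move $c$ to the front of both rankings and contract it. Induction gives $\delta=0$.

Now suppose that $A\cap y=\emptyset$, and let $c$ be the last element of $A$. Move $c$ up in $\tau$ as far as it remains rejected. We obtain $\tau=(B,e,c,R)$ with $e\in y$, such that $\tau'=(B,c,e,R)$ accepts $c$ and rejects $e$. Put $\mu=\varphi(\sigma,\tau)$ and $\mu'=\varphi(\sigma,\tau')$. The previous paragraph gives $\mu'[c]=1$, so
$$\mu[c]=1+\mu'[e]-\mu[e].$$

If $A+e$ is infeasible, then $e\notin\operatorname{top}(\sigma)$ and $\mu[e]\le1-\alpha$. If $A+e$ is feasible, take $\sigma=(A,e,\dots)$. Since there is no shortfall at $\tau'$, we can move $c$ to the front of $\sigma$, and then of $\tau'$, without changing $\mu'$. Induction in the contraction by $c$ gives $\mu'[e]=\alpha$. In both cases $\mu[c]\ge\alpha$, so $\delta=0$. ∎

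For the rest of Section 4.2, the table is connected, $|X^*|\ge3$, and $\alpha$ is the weight of $\varphi$. For $y\in X^*$ and $c,d\notin y$, define
$$c\approx_y d\iff r_y(\{c,d\})=\alpha.$$
Let $\mu=\varphi(\sigma,\tau)$ with $\operatorname{top}(\tau)=y$. Since $\mu[c],\mu[d]\le\alpha$, we have the following two facts.

- **(A)** If $c\approx_y d$ and $\mu[c]=\alpha$, then every outcome containing $d$ also contains $c$.
- **(B)** If $\sigma$ begins with $c,d$ and $\mu[c\wedge d]\ge\alpha$, then $c\approx_y d$.

Here and below, "outcome" means an alternative of positive probability. If $c\approx_y d$ for all $d\in D$, applying (A) at $\sigma=(c,D,\dots)$ gives $r_y(D+c)=\alpha$. Hence $\approx_y$ is an equivalence relation on $C\setminus y$, and $r_y(D)=\alpha$ for every nonempty subset $D$ of a class. Our aim is to show that there is only one class.

For $c\notin y$, a *$c$-neighbour* of $y$ is an alternative $y_c\in X^*$ containing $c$ such that $y\cap y_c$ is maximal among the sets $G\subseteq y$ with $G+c$ feasible. Every such set $G$ is contained in some $c$-neighbour. The *associated ranking* is
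$$\tau_c=(y\cap y_c,\ y\setminus y_c,\ y_c\setminus y,\ \dots).$$
Its top is $y$, and its best alternative containing $c$ is $y_c$. By (1),
$$\varphi((c,\tau_c),\tau_c)(y_c)=\alpha.\tag{3}$$

**Lemma 7 (properties of $\approx_y$).** Let $c,d\notin y$ be distinct, let $y_c$ be a $c$-neighbour of $y$, and let $F\subseteq y$.

(i) The set $y_c\setminus y$ lies in the class of $c$.

(ii) If $D$ is a nonempty subset of another class and $\sigma=(c,D,y_c,\dots)$, then $\varphi(\sigma,\tau_c)(y_c)>0$.

(iii) If $F+c$ is feasible, $\sigma=(c,d,F,\dots)$, and $\tau$ has top $y$ and begins with $F$, then every outcome containing $c$ but not $d$ contains $F$.

(iv) If $c\not\approx_y d$ and both $F+c$ and $F+d$ are feasible, then $F+c+d$ is feasible.

(v) If $c\not\approx_y d$, every circuit in $y+c$ is disjoint from every circuit in $y+d$.

**Proof of Lemma 7.** (i) For $g\in y_c\setminus y$, the ranking $(c,g,\tau_c)$ has top $y_c$. By (3), it obtains $y_c$ with probability $\alpha$ against $\tau_c$. Apply (B).

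(ii) By (i), $y_c\cap D=\emptyset$. The alternatives at least as good as $y_c$ for $\sigma$ are therefore $y_c$ and those that contain $c$ and meet $D$. By (3) and SP, they have total probability at least $\alpha$. Each of the events "contains $c$" and "meets $D$" has probability at most $\alpha$. If $y_c$ had probability zero, the two events would coincide almost surely. This would give $r_y(D+c)=\alpha$, a contradiction.

(iii) The alternatives that contain $c$, together with $d$ or all of $F$, form an upper set for $\sigma$. By (1), the report $(c,F,\dots)$ gives this set probability $\alpha$. Under $\sigma$ it thus has probability at least $\alpha$, which is the whole probability of $c$.

(iv) By Lemma 4(iv), $\{c,d\}$ is feasible. Take $\sigma,\tau$ as in (iii), and let $\mu=\varphi(\sigma,\tau)$. By Lemma 6, exchanging $c$ and $d$ in $\sigma$ preserves $\mu$. So by (iii), every outcome with exactly one of $c,d$ contains $F$. By (1), so does every outcome with neither.

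If $F+c+d$ were infeasible, some $f\in F$ would lie outside $\operatorname{top}(\sigma)$. Then
$$1-\mu[c\wedge d]\le\mu[f]\le1-\alpha,$$
and (B) would give $c\approx_y d$.

(v) Suppose that circuits $Q\subseteq y+c$ and $Q'\subseteq y+d$ share an element $e$, necessarily in $y$. Choose the neighbour $y_c$ to contain $Q-e$, so that $e\notin y_c$. Let $\sigma=(c,d,y_c,\dots)$ and $\mu=\varphi(\sigma,\tau_c)$. The set $\{c,d\}$ is feasible by (iv). By Lemma 6, we may exchange $c$ and $d$ in $\sigma$, and reorder $y$ in $\tau_c$, without changing $\mu$.

Let voter 2 begin with $Q\setminus\{c,e\}$ followed by $e$, and move $c$ up to the position just after $e$. The probability of $c$ stays equal to $\alpha$, so the lottery is still $\mu$. One more swap makes her accept $c$, after which $c$ has probability $1$. Lemma 1(iii) therefore gives $\mu[c\vee e]=1$. Likewise, $\mu[d\vee e]=1$.

If $e\notin\operatorname{top}(\sigma)$, then $\mu[c\wedge d]\ge1-\mu[e]\ge\alpha$, and (B) gives $c\approx_y d$. If $e\in\operatorname{top}(\sigma)$, Lemma 6 for voter 2 gives $\mu[e]=1$, whereas $\mu(y_c)>0$ by (ii). Both cases are impossible. ∎

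**Lemma 8 (criteria rejected by both voters).** Let $A$ and $B$ be feasible, and let $A+g$ and $B+g$ be infeasible. Then $g$ has probability zero at $\sigma=(A,g,\dots)$, $\tau=(B,g,\dots)$.

**Proof of Lemma 8.** Take a counterexample with $|A|+|B|$ minimal. By Lemma 6 we may reorder $A$ and $B$, and moving $g$ up cannot lower its probability. By minimality, $A+g$ and $B+g$ are circuits. Since $g$ is live, $B\ne\emptyset$.

Fix $c\in A$ and put it last in $A$. Let $\sigma'$ be obtained by swapping $c$ and $g$, and put $\mu=\varphi(\sigma,\tau)$ and $\mu'=\varphi(\sigma',\tau)$. Lemma 6 gives $\mu'[g]=\alpha$, so
$$\mu[g]+\mu[c]=\alpha+\mu'[c].$$

Suppose that $B+c$ is feasible. Without affecting $\mu[g]$, we can choose the part of $\tau$ after $g$ so that $c\in\operatorname{top}(\tau)$. Then $\mu[c]=1$ and $\mu'[c]\le1-\alpha$, which contradicts $\mu[g]>0$.

Hence $B+c$ is infeasible, $\mu[c]=\alpha$, and $\mu'[c]=\mu[g]>0$. Moving $c$ up to just after $B$ in $\tau$ shows that $(A-c)+g$, $B$ and $c$ form another minimal counterexample. Thus $B+c$ is a circuit.

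The circuits $B+c$ and $B+g$ intersect, so Lemma 7(v) gives $c\approx_y g$ for $y=\operatorname{top}(\tau)$. This holds for every $c\in A$. By (A), any outcome containing $g$ contains the infeasible set $A+g$, a contradiction. ∎

**Lemma 9 (moving to a neighbour).** Let $c\not\approx_y d$, and let $y_c$ and $y_d$ be a $c$-neighbour and a $d$-neighbour of $y$.

(i) The set $(y\cap y_c\cap y_d)\cup(y_c\setminus y)\cup(y_d\setminus y)$ is feasible.

(ii) We have $d\notin y_c$. If $g\notin y\cup y_c$ and $g\not\approx_y d$, then $g\not\approx_{y_c}d$.

**Proof of Lemma 9.** (i) Put $F=y\cap y_c\cap y_d$. We claim that if $D$ is a nonempty subset of the class of $d$ and $(F\cup D)+c$ is feasible, then $F\cup D\cup(y_c\setminus y)$ is feasible.

Otherwise, the first criterion $g$ rejected by $\sigma=(c,D,F,y_c\setminus y,y_c,\dots)$ lies in $y_c\setminus y$. By Lemma 7(ii), $g$ has positive probability at $(\sigma,\tau_c)$. This remains true when $g$ is moved up to just after $y$ in $\tau_c$, contrary to Lemma 8. The claim follows.

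By Lemma 7(iv), $F+c+d$ is feasible. The claim, with $c$ and $d$ exchanged and $D=\{c\}$, shows that $(F+c)\cup(y_d\setminus y)$ is feasible. Now apply it with $D=y_d\setminus y$, which lies in the class of $d$ by Lemma 7(i).

(ii) Put $G=y\cap y_c$. The set $G+d$ is infeasible. Otherwise Lemma 7(iv) would yield a $c$-neighbour containing $d$, contrary to Lemma 7(i). In particular, $d\notin y_c$. It suffices to show that $r_x(\{d,g\})$ is the same for all $x\in X^*$ with $G\subseteq x$ and $g\notin x$.

If $G+g$ is infeasible, each such $x$ is the top of a ranking $(G,d,g,\dots)$. Lemma 1(ii), applied to voter 2, gives the result.

Suppose that $G+g$ is feasible. Note that $\alpha<1$, since otherwise all criteria outside $y$ would be equivalent. Consider the profiles
$$\sigma=(d,G,\rho),\qquad\tau=(G,d,\rho'),$$
where $\rho$ and $\rho'$ rank the remaining criteria. By (1), each outcome contains $d$ or $G$, and none contains both. The cell $Z=\{z:G\subseteq z\}$ therefore has probability $1-\alpha$.

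Conditioning on $Z$ defines a rule in $(\rho,\rho')$ on the table $\{z\setminus G:z\in Z\}$. It satisfies SP by dominance within cells, and UN by (1). By Lemma 5(i), the power of voter 1 for $g$ under this rule is a number $\beta$ that does not depend on $x$.

Let $\operatorname{top}(\tau)=x$ and $U=\{z:d\in z\text{ or }G+g\subseteq z\}$. Under the report $(d,G,g,\dots)$, the set $U$ has probability $\alpha+(1-\alpha)\beta$. It has the same probability under $(d,g,G,\dots)$, being upper for both reports.

This probability equals $r_x(\{d,g\})$. If $\{d,g\}$ is feasible, then by Lemmas 6 and 7(iii) every outcome of $(d,g,G,\dots)$ that contains $g$ but not $d$ contains $G$. If $\{d,g\}$ is infeasible, the probability of $U$ lies between $\alpha$ and $r_x(\{d,g\})$, which are equal by Lemma 4(iv). ∎

**Proposition 1.** *On a connected table with $|X^*|\ge3$, every admissible two-voter rule is a random dictatorship.*

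**Proof of Proposition 1.**

*Step 1: for every circuit $Q$ and every $y\in X^*$, the nonempty set $Q\setminus y$ lies in one class of $\approx_y$.*

Take a counterexample with $|Q\setminus y|$ minimal, and inequivalent $c,d\in Q\setminus y$. Choose neighbours $y_c$ and $y_d$ that contain $Q\cap y$. Every $g\in Q\setminus y$ inequivalent to $d$ belongs to $y_c$. Otherwise, Lemma 9(ii) would make $(Q,y_c)$ a smaller counterexample. Likewise, every $g\in Q\setminus y$ inequivalent to $c$ belongs to $y_d$. Thus $Q$ is contained in the feasible set of Lemma 9(i), a contradiction.

We may now speak of the class of a circuit at $y$.

*Step 2: intersecting circuits have the same class at every $y$.*

Take a counterexample $(Q,Q',y)$ that minimizes $(|Q\setminus y|,|Q'\setminus y|)$ lexicographically. Choose $c\in Q\setminus y$ and $d\in Q'\setminus y$.

If $|Q\setminus y|\ge2$, there is a neighbour $y_c\supseteq Q\cap y$. Then $Q\setminus y_c$ is a nonempty proper subset of $Q\setminus y$. By Lemma 9(ii), the two circuits still have different classes at $y_c$, contrary to minimality. Hence $Q\subseteq y+c$.

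If $|Q'\setminus y|\ge2$, there is a neighbour $y_d\supseteq Q'\cap y$. By maximality of $y\cap y_d$, each element of $y\setminus y_d$ belongs to a circuit in $y+d$. By Lemma 7(v), it does not belong to $Q$. So $Q\setminus y_d=\{c\}$, and Lemma 9(ii) again gives a smaller counterexample. Hence $Q'\subseteq y+d$, which contradicts Lemma 7(v).

*Step 3: conclusion.*

Since the table is connected, $\approx_y$ has only one class. Thus $r_y(C\setminus y)=\alpha$. When voter 2 has top $y$, the outcome is therefore a subset of $y$ with probability at least $1-\alpha$. By (1), it is never a proper subset. So the top of voter 2 has probability at least $1-\alpha$. Symmetrically, the top of voter 1 has probability at least $\alpha$. This determines the lottery when the tops differ, and (1) determines it when they coincide. ∎

### 4.3. Any number of voters

**Proposition 2.** *Let $\varphi$ be an admissible rule for $n$ voters on a connected table.*

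*(i) If $|X^*|\ge3$, then $\varphi$ is a random dictatorship.*

*(ii) If $|X^*|\le2$, then $\varphi$ is tops-only and selects only members of $X^*$.*

**Proof of Proposition 2.** We use induction on $n$. The case $n=1$ is UN.

(i) By Proposition 1, we may assume $n\ge3$. For a nonempty proper coalition $S$, merging $S$ and merging its complement gives a random dictatorship. Let $v(S)$ be the weight of $S$ in it. Then $v(S)+v(N\setminus S)=1$.

We first prove that $v$ is additive. With indices modulo 3, there are rankings $\sigma_i$ and sets $U_i\subseteq X$ such that:

- $U_i$ and $U_i\cup U_{i-1}$ are upper sets for $\sigma_i$;
- $\operatorname{top}(\sigma_i)\in U_i\cap U_{i-1}$;
- $U_1\cap U_2\cap U_3=\emptyset$.

In the three cases of Lemma 3, they are as follows.

(a) Write the circuit as a disjoint union $F\cup\{c_1,c_2,c_3\}$. Take $\sigma_i=(F,c_i,c_{i-1},\dots)$ and $U_i=\{z:F+c_i\subseteq z\}$.

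(b) Call the criteria $c_1,c_2,c_3$. Take $\sigma_i=(c_i,c_{i+1},c_{i+2},\dots)$, and let $U_i$ consist of the alternatives meeting $\{c_i,c_{i+1}\}$.

(c) Take $\sigma_1=(c,b,a,\dots)$, $\sigma_2=(d,b,c,\dots)$ and $\sigma_3=(a,d,\dots)$. Let $U_1,U_2,U_3$ consist of the alternatives meeting $\{b,c\}$, $\{d\}$ and $\{a\}$, respectively.

Partition $N$ into nonempty coalitions $S_1,S_2,S_3$, let $S_i$ report $\sigma_i$, and call the resulting lottery $\mu$. The set $U_i$ contains the tops of $\sigma_i$ and $\sigma_{i+1}$ but not the third top. It thus has probability $1-v(S_{i+2})$ if $S_i$ copies $S_{i+1}$, and also if $S_{i+1}$ copies $S_i$. By Lemma 2(i), $\mu(U_i)$ lies between these two equal values.

The set $U_i\cup U_{i-1}$ contains all three tops. So $S_i$ can secure it by copying, and it has probability $1$ under $\mu$. Every outcome therefore lies in exactly two of the sets $U_i$. Hence $\sum_i(1-v(S_i))=2$, that is, $\sum_i v(S_i)=1$. It follows that $v(S)=\sum_{i\in S}v_i$, where the numbers $v_i=v(\{i\})$ sum to $1$.

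Let $\psi$ be the random dictatorship with weights $v_i$. By induction, merging any two voters gives a random dictatorship, whose weights must be those given by $v$. By Lemma 2(ii), $\varphi=\psi$ whenever two voters have the same top.

Consider a profile with distinct tops $x_1,\dots,x_n$, and let $\delta=\varphi-\psi$ at this profile. For $i\ne j$, compare it with the profiles where $i$ copies $j$ and where $j$ copies $i$. As above,
$$\delta(U)=0\quad\text{for every upper set $U$ of voter $i$ that contains }x_j.\tag{4}$$
Next, by Lemma 2(i), the voters other than $j$ maximize the probability of meeting $C\setminus x_j$ by all reporting one ranking $(C\setminus x_j,\dots)$. This gives probability $1-v_j$. Hence
$$\delta(\{z:z\subseteq x_j\})\ge0.\tag{5}$$

Suppose that $\delta\ne0$. It can be negative only at a top, say $x_j$. By (4), $\delta$ vanishes at every alternative that some voter ranks below another voter's top. So each voter $i\ne j$ ranks $x_j$ first among the other voters' tops. Since $n\ge3$, at most one $j$ has this property.

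Thus $\delta\ge0$ outside $x_j$. Its total mass is zero, so by (5) it vanishes outside the subsets of $x_j$. For $i\ne j$, the upper set $U=\{z:z\succeq_{\sigma_i}x_j\}$ contains no proper subset of $x_j$. Hence $\delta(U)=\delta(x_j)<0$, which contradicts (4).

(ii) With two voters, (1) excludes the proper subsets of either top, and it forces the common top if there is one. So only members of $X^*$ are selected. With $n\ge3$, two voters share a top, and the same conclusion follows from induction and Lemma 2(ii). Finally, a voter who keeps her top cannot change its probability. With at most two possible outcomes, she cannot change the lottery. ∎

## 5. Characterization of componentwise rules

Two more lemmas are needed to put the components together. Let $C=\Gamma\cup\Gamma'$ be a partition, with a ranking $\pi$ of $\Gamma$ and a ranking $\rho$ of $\Gamma'$. A *shuffle* is a ranking of $C$ whose restrictions are $\pi$ and $\rho$.

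**Lemma 10 (shuffles).** Fix all reports but one in a rule satisfying SP. If $(\pi,\rho)$ and $(\rho,\pi)$ produce the same lottery $\mu$, then every shuffle produces $\mu$.

**Proof of Lemma 10.** We show by induction on $j$ that, under every shuffle, each of its first $j$ criteria has the same probability as under $\mu$. Lemma 1(i) then completes the proof.

Let $c$ be the $j$th criterion of a shuffle. By SP and Lemma 1(i), its probability is at least $\mu[c]$. If the first $j$ criteria lie in the same part, Lemma 1(ii) gives equality.

Otherwise, reshuffle the first $j-1$ criteria so that the last of them lies in the part not containing $c$. By induction and Lemma 1(iii), the lottery is unchanged. Now swap that criterion with $c$. The probability of $c$ does not decrease, and by induction it becomes $\mu[c]$. ∎

Let $\Gamma$ be a union of components and let $\varphi$ be admissible. When all voters list $\Gamma$ first, the $\Gamma$-law depends only on their rankings of $\Gamma$, by Lemma 1(ii). It defines an admissible rule on $X_\Gamma$, the *induced rule*. If $\varphi$ is tops-only, the induced rule gives its $\Gamma$-law at every profile. That law then depends only on the $\Gamma$-parts of the tops, and it selects their common value whenever they agree.

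**Lemma 11 (no joint improvement).** Let $\psi$ and $\psi'$ be admissible tops-only rules that agree whenever voters 1 and 2 have the same top. If, at every profile, $\psi$ dominates $\psi'$ for both of these voters, then $\psi=\psi'$.

**Proof of Lemma 11.** By Lemma 1(i), it suffices to show that the induced rules agree on each nontrivial component $\Gamma$. Fix distinct $u,u'\in X_\Gamma^*$. By Proposition 2, an induced rule is determined by the profiles whose tops lie in $\{u,u'\}$, and at these profiles it selects $u$ or $u'$.

Extend such a profile by letting all voters list $\Gamma$ first and rank the rest identically. If voters 1 and 2 have the same top, the rules agree by assumption. Otherwise, both $u$ and $u'$ are at least as likely under $\psi$ as under $\psi'$, so the rules agree again. ∎

We can now state the main result.

**Theorem 1.** *For every table and every number of voters, a rule satisfies UN and SP if and only if it is a componentwise rule.*

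**Proof of the 'if' part of Theorem 1.** UN is immediate. For SP, fix the drawn dictators $d$. Change a voter's reported top into her true top, one component at a time. Each step moves probability only between alternatives that agree outside that component, toward the one whose part in the component is her favourite. Each such transfer is an improvement for her.

**Proof of the 'only if' part of Theorem 1.** Let $\varphi$ be admissible. We use induction on the number of components.

*Step 1: $\varphi$ is tops-only.*

For a connected table this is Proposition 2. Otherwise, partition $C$ into nonempty unions of components $\Gamma$ and $\Gamma'$. The theorem holds for $X_\Gamma$ and $X_{\Gamma'}$. We use a second induction, on $n$, the case $n=1$ being UN. For $n\ge2$, Lemma 2(ii) gives:

$(**)$ *Whenever voters 1 and 2 have the same top, $\varphi$ agrees with the admissible tops-only rule obtained by merging them.*

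Give each voter $i$ a ranking $\pi_i$ of $\Gamma$ and a ranking $\rho_i$ of $\Gamma'$. For $S\subseteq N$, let $\varphi_S$ be the lottery when the members of $S$ report $(\pi_i,\rho_i)$ and the others report $(\rho_i,\pi_i)$. We need two observations.

First, for fixed $S$ and $\rho$, the $\Gamma$-law of $\varphi_S$ satisfies SP as a function of $\pi$. For a voter in $S$ this is immediate. For a voter outside $S$, the $\Gamma'$-law does not depend on her ranking of $\Gamma$, and we sum the dominance relations within the $\Gamma'$-cells.

Second, for $i\notin S$, if $\varphi_S$ and $\varphi_{S\cup\{i\}}$ have the same $\Gamma$-law or the same $\Gamma'$-law, they are equal. Suppose, say, that the $\Gamma$-laws agree. Summing over the $\Gamma$-cells shows that the $\Gamma'$-law of $\varphi_{S\cup\{i\}}$ dominates that of $\varphi_S$ for $\rho_i$. SP at the report $(\rho_i,\pi_i)$ gives the reverse. So every criterion has the same probability under both lotteries, and Lemma 1(i) applies.

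Now let $T\subseteq N\setminus\{1,2\}$. We claim that
$$\varphi_{T\cup\{1\}}=\varphi_{T\cup\{1,2\}}.\tag{6}$$
It suffices to compare the $\Gamma$-laws. These do not depend on $\rho_1$, so we may assume that $\rho_1=\rho_2$.

In each of $\varphi_T$, $\varphi_{T\cup\{1\}}$ and $\varphi_{T\cup\{2\}}$, one of voters 1 and 2 lists $\Gamma'$ first. Replacing her ranking of $\Gamma$ by the other's leaves the $\Gamma'$-law unchanged and gives the two voters a common top. By $(**)$, the three lotteries have the same $\Gamma'$-law. By the second observation, they are equal.

SP now shows that $\varphi_{T\cup\{1,2\}}$ dominates $\varphi_{T\cup\{1\}}$ for both voters 1 and 2. Regard the $\Gamma$-laws of these two lotteries as rules in $\pi$. They satisfy SP by the first observation. By $(**)$, they satisfy UN and agree when $\pi_1$ and $\pi_2$ have the same top. They are tops-only by the theorem for $X_\Gamma$. Lemma 11 shows that they coincide, which proves (6).

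The same argument applies to any two voters, so $\varphi_S$ is the same for all $S\ne\emptyset$. Exchanging $\Gamma$ and $\Gamma'$, it is the same for all $S\ne N$. Since $n\ge2$, it does not depend on $S$ at all.

Applying Lemma 10 to one voter after another, we find that $\varphi$ depends only on the restrictions $\pi_i$ and $\rho_i$. Its $\Gamma$-law and $\Gamma'$-law are therefore always given by the induced rules, which are tops-only. A voter who keeps her top thus changes the probability of no criterion. By Lemma 1(i), she does not change the lottery.

*Step 2: tables with a large component.*

By Proposition 2(i), we may assume that the table is not connected. Let $\Gamma$ be a large component, let $\Gamma'=C\setminus\Gamma$, and denote the tops by $x_i$.

Let all voters list $\Gamma$ last. The probability of each $\Gamma'$-cell is then independent of $\pi$. Conditioning on a cell of positive probability gives a rule in $\pi$ on $X_\Gamma$. It satisfies SP by dominance within cells, and UN because the induced rule on $\Gamma$ does. By Proposition 2(i), it is a random dictatorship. Hence, for $u\subseteq\Gamma$ and $w\subseteq\Gamma'$,
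$$\varphi(u\cup w)=\sum_{i:\ x_i\cap\Gamma=u}\lambda_i(w),$$
where the nonnegative measures $\lambda_i$ on $X_{\Gamma'}$ depend only on $\rho$.

Fix $\pi$ so that voter $i$ alone has top $u$ in $\Gamma$, and let all voters list $\Gamma$ first. Then $\lambda_i$ is the restriction of $\varphi$ to the $\Gamma$-cell $u$. By Lemma 1(ii), its total mass $v_i$ is independent of $\rho$. If $v_i>0$, then $\lambda_i/v_i$ satisfies SP by dominance within cells, and UN because the induced rule on $\Gamma'$ does. By induction it is a componentwise rule.

Thus $\varphi$ draws a dictator $i$ for $\Gamma$ with probability $v_i$, and then applies a componentwise rule, depending on $i$, to $\Gamma'$. This is a componentwise rule.

*Step 3: tables without a large component.*

By Step 1 and Proposition 2(ii), $\varphi$ is a map from profiles of tops to $\Delta(X^*)$. Definition 2(i) is UN. For Definition 2(ii), let the voter list the relevant component last, and rank the other criteria in the same way in both reports. Lemma 1(ii) and dominance within cells give exactly the required conditions. ∎

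### 5.1. Independence of the axioms

A constant rule satisfies SP, and it violates UN when $|X^*|\ge2$. The rule $\varphi^{N1}$ defined below satisfies UN, and it violates SP when $n\ge2$ and the table has a large component.

## 6. Relationship with Nurmi's method and committee selection

**Corollary 1.** *Let $n\ge2$ and $|X^*|\ge2$. All admissible rules are random dictatorships if and only if the table has exactly one nontrivial component and that component is large.*

**Proof of Corollary 1.** Sufficiency follows from Theorem 1. If there are at least two nontrivial components, let voter 1 dictate one of them and voter 2 the others. If the only nontrivial component is binary, select a fixed member of $X^*$ unless every voter's top is the other. These rules are admissible and are not random dictatorships. ∎

A rule is *anonymous* if it is invariant under permutations of the voters.

**Example 2.** The table of Example 1 satisfies the condition of Corollary 1. Its only anonymous admissible rule is therefore the random dictatorship with equal weights. The profile in [18, Example 2] is
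$$(a,b,c,d,e,f),\qquad(d,c,b,a,f,e),\qquad(f,e,d,c,b,a).$$
There this rule selects Copeland/Kemeny with probability $2/3$ and Plurality with probability $1/3$.

Define $\varphi^{N1}$ by ranking the criteria by Borda score, breaking ties in a fixed order, and selecting the top of the resulting ranking. This is a single-valued refinement of Nurmi's first method as formalized in [18]. It is anonymous and satisfies UN.

**Corollary 2.** *For $n\ge2$, an anonymous deterministic admissible rule exists if and only if the table has no large component. In particular, $\varphi^{N1}$ is manipulable on every table with a large component.*

**Proof of Corollary 2.** A deterministic componentwise rule has a fixed dictator on each large component, which violates anonymity. Without large components, separate majority votes with fixed tie-breaking are anonymous and admissible. ∎

Finally, let $\mathcal F$ be a family of subsets of a finite set of candidates. Call it *irreducible* if it is not the product, across a partition of the candidates, of two families with at least two members each. A *lexicographically separable* preference ranks the candidates by importance and declares each wanted or unwanted. It compares two committees by the most important candidate on which they differ.

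**Corollary 3.** *Let $\mathcal F$ be irreducible with $|\mathcal F|\ge3$. On any domain of linear orders on $\mathcal F$ that contains the lexicographically separable ones, every unanimous and strategy-proof random rule is a random dictatorship.*

**Proof of Corollary 3.** Introduce two criteria for each candidate, "elected" and "not elected". The committees become pairwise incomparable alternatives, and rankings of criteria induce exactly the lexicographically separable preferences. The two criteria of a candidate whose membership varies form a circuit. By irreducibility, there is a single nontrivial component, and it is large. On these preferences the rule is therefore a random dictatorship, with weights $v_i$.

At an arbitrary profile, fix $x\in\mathcal F$ and let $S$ be the set of voters with top $x$. Give them lexicographic preferences with top $x$, which does not change the probability of $x$. Give the others the preference induced by $(C\setminus x,\dots)$. It ranks $x$ last, so this cannot raise the probability of $x$. The original probability was thus at least $\sum_{i\in S}v_i$. These bounds sum to $1$ over $x$, so all are equalities. ∎

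## 7. Concluding remarks

For lexicographic voters, Theorem 1 determines all unanimous and strategy-proof ways of choosing an alternative from strict rankings of binary criteria. Dominated alternatives cannot serve as compromises, and nothing in a ranking matters beyond its best alternative. Criteria connected by a chain of incompatibilities must be decided together, and by a random dictator as soon as they leave three undominated options.

The theorem assumes that every strict ranking of the criteria may be reported. It does not cover ties between criteria, graded criteria, weaker incentive notions for lotteries, or the set-valued outcomes of [18] before ties are broken. The structure of strategy-proof random rules without unanimity, described by Gibbard [9] on the unrestricted domain, is also left open for general tables.

## References

[1] S. Barberà, J. Massó, A. Neme. Voting by committees under constraints. *Journal of Economic Theory*, 122:185–205, 2005.

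[2] S. Barberà, H. Sonnenschein, L. Zhou. Voting by committees. *Econometrica*, 59:595–609, 1991.

[3] S. Chatterji, S. Roy, A. Sen. The structure of strategy-proof random social choice functions over product domains and lexicographically separable preferences. *Journal of Mathematical Economics*, 48:353–366, 2012.

[4] S. Chatterji, A. Sen, H. Zeng. Random dictatorship domains. *Games and Economic Behavior*, 86:212–236, 2014.

[5] S. Chatterji, H. Zeng. Random mechanism design on multidimensional domains. *Journal of Economic Theory*, 182:25–105, 2019.

[6] S. Chatterji, H. Zeng. Voting via copulas. arXiv:2612.50216, 2027.

[7] G. Farace. Rows and columns: Gibbard's theorems on restricted domains. arXiv:2612.31716, 2026.

[8] A. Gibbard. Manipulation of voting schemes: A general result. *Econometrica*, 41:587–601, 1973.

[9] A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica*, 45:665–681, 1977.

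[10] A. Higashitani, A. Padrol, R. Sanyal. Indecomposability of 0/1-polytopes. arXiv:2605.22594, 2026.

[11] M. Le Breton, A. Sen. Separable preferences, strategyproofness, and decomposability. *Econometrica*, 67:605–628, 1999.

[12] H. Nurmi. The choice of voting rules based on preferences over criteria. In *Outlooks and Insights on Group Decision and Negotiation*, LNBIP 218, pages 241–252. Springer, 2015.

[13] S. Özyurt, M. R. Sanver. Strategy-proof resolute social choice correspondences. *Social Choice and Welfare*, 30:89–101, 2008.

[14] S. Roy, S. Sadhukhan. Committee formation under constraints through randomized voting rules on separable domains. *Journal of Economic Theory*, 209:105648, 2023.

[15] S. Roy, S. Sadhukhan, A. Sen. Formation of committees through random voting rules. In W. Trockel, editor, *Social Design: Essays in Memory of Leonid Hurwicz*. Springer, 2019.

[16] M. A. Satterthwaite. Strategy-proofness and Arrow's conditions. *Journal of Economic Theory*, 10:187–217, 1975.

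[17] A. Sen. The Gibbard random dictatorship theorem: A generalization and a new proof. *SERIEs*, 2:515–527, 2011.

[18] T. Suzuki, S. Moretti, M. Aleandri. Ranking alternatives from opinions on criteria. arXiv:2504.06676, 2025.
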